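\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\Mc}{M_{\mathrm{c}}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{An Improved Inner Bound and New Capacity Results for the Two-Receiver Broadcast Channel with Causal State and Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-receiver memoryless broadcast channel with i.i.d.\ states and receiver message side information (RMSI). Asadi, Ong and Johnson gave one inner bound for both causal and non-causal state knowledge at the transmitter. We derive a single-letter inner bound that contains theirs. In the causal category, the gain in rate is arbitrarily close to a factor of two on suitable channels, with or without RMSI, and no inner bound can gain more. The same factor is gained over all codes that apply Shannon strategies symbol by symbol. We claim no gain in the non-causal category. We then prove converses for the causal category. When receiver~1 requests or knows every message, the inner bound has a form with three inequalities, and deleting a single term from one of them gives an outer bound. If in addition receiver~1 observes the state and the output of receiver~2 is a function of the input and the state, we obtain the capacity region. Finally, we find the full five-message capacity region of a family of finite-field channels. This family disproves the conjecture of Asadi, Ong and Johnson that their pre-coding for RMSI is optimal.
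\end{abstract}

\section{Introduction}
A broadcast transmitter can often exploit two kinds of side information. It may observe a state that governs the channel, which is called channel state information at the transmitter (CSIT). Each receiver may also hold part of the message intended for the other, which is called receiver message side information (RMSI).

When the CSIT is causal, the standard approach is to code over Shannon strategies~\cite{Shannon}, that is, maps from the current state to the input. This produces a state-free \emph{strategy channel} and discards the past states. We show that the discarded states can be worth as much as the whole strategy channel, and we determine their exact value in several cases.

\subsection{Existing Results}
\subsubsection{With CSIT and RMSI}
Asadi, Ong and Johnson~\cite[Theorem~2]{AOJ} derived the best general inner bound that we know of. It combines Marton coding~\cite{Marton} with Shannon strategies in the causal category. In the non-causal category it uses Gelfand--Pinsker coding~\cite{GP}, following~\cite{SS,KM}. RMSI is handled by a pre-coding of the messages. They proved tightness for several degraded channels. They also conjectured that the pre-coding turns any capacity-achieving scheme without RMSI into a capacity-achieving scheme with RMSI~\cite[Conjecture~1]{AOJ}.

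\subsubsection{Without RMSI or without State}
Shannon strategies are optimal for degraded broadcast channels with causal CSIT~\cite{Steinberg,SK}. Their superposition for degraded message sets is studied in~\cite{PS}. Lapidoth and Wang~\cite{LW} solved the semideterministic channel with private messages and non-causal CSIT, and treated an example with causal CSIT. Kramer and Shamai~\cite{KS} solved the state-free channel with RMSI when one receiver decodes all messages.

Huang, Liu and Liu~\cite{HLL} recently showed that Marton's bound is not tight. Salek and Smith~\cite{SalekSmith} characterized the state-free capacity region by auxiliary variables of unbounded cardinality. Both works apply to the strategy channel, so we compare our bound with the entire capacity region of that channel.

\subsubsection{With Feedback or Past States}
The idea of broadcasting one description of the past that helps both receivers is due to Dueck~\cite{Dueck}. Shayevitz and Wigger~\cite{SW} developed it into a block-Markov Marton scheme for generalized feedback; see also~\cite{VP,WW}. Kim, Chia and El Gamal~\cite{KCE} applied that scheme to strictly causal states. Bracher and Wigger~\cite{BW} showed that feedback and strictly causal states can help on semideterministic channels with RMSI. Lapidoth and Steinberg~\cite{LS} showed that state descriptions improve on Shannon strategies for the multiple-access channel.

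\subsection{Contributions}
Our scheme adapts the block-Markov method of~\cite{SW,WW}, and we do not claim that method as new. Our contributions are the resulting bound, the exact worst-case size of its gain, and the converses.

\underline{\textit{Step} 1:} Without RMSI, we add a description $V$, chosen after the states of a block are known, to the Marton code (Theorem~\ref{thm:no}). One scheme covers causal CSIT, non-causal CSIT, and mixtures of the two.

\underline{\textit{Step} 2:} We include RMSI (Theorem~\ref{thm:main}). The result consists of the five inequalities of~\cite[Theorem~2]{AOJ} with explicit correction terms, which vanish when $V$ is constant.

\underline{\textit{Step} 3:} For the causal category, we show that the supremum over channels of the gain over~\cite{AOJ} is exactly a factor of two (Theorem~\ref{thm:two}). This factor is also approached against all encoders that use a fixed number of recent states.

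\underline{\textit{Capacity Results}:} These concern the causal category. For the first three, receiver~1 requests or knows every message.
\begin{itemize}
\item For every channel, we give an outer bound that matches the inner bound up to one term (Theorem~\ref{thm:outer}).
\item The bounds meet in the limit of a large additional common link, when the rate to receiver~2 is held fixed (Theorem~\ref{thm:link}).
\item They meet when receiver~1 observes the state and receiver~2 is degraded up to a deterministic component (Theorem~\ref{thm:semi}). This class contains a binary-input channel on which~\cite{AOJ} loses nearly half of the sum capacity.
\item For a family of finite-field channels, we find the capacity region for all five messages (Theorem~\ref{thm:field}). This disproves~\cite[Conjecture~1]{AOJ} (Corollary~\ref{cor:conj}).
\end{itemize}

\section{System Model}
The channel is $p(y_1,y_2|x,s)$, the states are i.i.d.\ with $p(s)>0$, all alphabets are finite, and logarithms are binary. We put $\tY_i=(Y_i,S)$ if receiver~$i$ observes the state, and $\tY_i=Y_i$ if not. A state unknown to the transmitter is regarded as part of the channel law and is appended to the outputs of the receivers that observe it.

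There are five independent uniform messages $M=(M_0,\dots,M_4)$ with rates $R_0,\dots,R_4$. Receiver~1 knows $M_4$ and requests $(M_0,M_1,M_3)$. Receiver~2 knows $M_3$ and requests $(M_0,M_2,M_4)$. We write $\Mc=(M_0,M_3,M_4)$. The channel without RMSI is the case $R_3=R_4=0$.

The transmitter learns $S$ causally, and it learns a fixed function $\bar S$ of $S$ in advance. Thus $X_j=f_j(M,\bar S^n,S^j)$. In the \emph{causal category} $\bar S$ is constant, and in the \emph{non-causal category} $\bar S=S$.

\begin{definition}
A rate tuple is \emph{achievable} if some sequence of codes with these rates has vanishing average error probability. The \emph{capacity region} is the closure of the set of such tuples.
\end{definition}

\begin{definition}
A causal code has \emph{state memory} $\tau$ if each $X_j$ is a function of $M$ and $(S_{j-\tau+1},\dots,S_j)$. The codes with $\tau=1$ are the codes for the strategy channel.
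\end{definition}

We assume that, for each $i$, there is a state $s$ in which $p(y_i|x,s)$ depends on $x$. Otherwise at most one receiver can be served. Two suitable strategies that differ only at $s$ then have different output laws. Hence the single-user capacity $C_i$ to receiver~$i$ with causal CSIT is positive.

\begin{definition}
Finite random variables $(U_0,U_1,U_2,V)$ are \emph{admissible} if the joint distribution has the form
\[
p(s)\,p(u_0,u_1,u_2|\bar s)\,p(v|u_0,u_1,u_2,s)\,p(y_1,y_2|x,s),\qquad x=\gamma(u_0,u_1,u_2,s).
\]
\end{definition}

The variable $V$ may depend on the state in either category, but it is not an argument of $\gamma$. We do not bound the auxiliary cardinalities. Put $N=I(U_1;U_2|U_0)+I(U_0,U_1,U_2;S)$ and
\begin{align*}
J_i&=I(U_0,U_i;\tY_i)-I(U_0,U_i;S),\qquad i=1,2,\\
J_3&=I(U_0,U_1;\tY_1)+I(U_2;\tY_2|U_0)-N,\\
J_4&=I(U_0,U_2;\tY_2)+I(U_1;\tY_1|U_0)-N,\\
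J_5&=I(U_0,U_1;\tY_1)+I(U_0,U_2;\tY_2)-N-I(U_0;S).
\end{align*}
These are the five right-hand sides in~\cite[Theorem~2]{AOJ}. The gains and losses due to $V$ are
\begin{align*}
G_1&=I(V;U_1|U_0,\tY_1),& L_1&=I(V;U_2,S|U_0,U_1,\tY_1),\\
G_2&=I(V;U_2|U_0,\tY_2),& L_2&=I(V;U_1,S|U_0,U_2,\tY_2).
\end{align*}
Since $V\to(U_0,U_1,U_2,S)\to\tY_i$ is a Markov chain, the chain rule gives
\begin{equation}\label{eq:K}
K:=I(V;U_1,U_2,S|U_0)=I(V;\tY_i|U_0)+G_i+L_i,\qquad i=1,2.
\end{equation}

\section{Broadcast Channel without RMSI}
In this section we present the transmission scheme and its rates when $R_3=R_4=0$.

\begin{theorem}\label{thm:no}
A nonnegative triple $(R_0,R_1,R_2)$ lies in the capacity region if, for some admissible variables,
\begin{align*}
R_0+R_i&\le J_i-L_i,\qquad i=1,2,\\
R_0+R_1+R_2&\le\min\{J_3+G_2-L_1,\;J_4+G_1-L_2\},\\
2R_0+R_1+R_2&\le J_5-L_1-L_2.
\end{align*}
\end{theorem}

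\begin{remark}
The scheme of~\cite{SW} sends three descriptions through a separate source code. Here one description is superposed on the cloud codeword, is not binned, and is decoded jointly with the messages.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:no}]
(\textit{Codebook Construction}) We use $B$ blocks of length $n$. Each block has its own messages and its own independent codebook. For $i=1,2$, split $m_i$ into $(m_{i1},m_{i2})$ with rates $R_{i1}+R_{i2}=R_i$. Let $l_0,l_1,l_2$ be indices of rates $R_0',R_1',R_2'$, and let $k^-$ and $k$ be indices of rate $R_v$. Write
\[
w_0=(m_0,m_{11},m_{21},k^-,l_0),\qquad w_i=(m_{i2},l_i),\quad i=1,2.
\]
Draw the cloud codewords $u_0^n(w_0)$ i.i.d.\ from $p(u_0)$. Given $u_0^n(w_0)$, draw the satellites $u_i^n(w_0,w_i)$ from $p(u_i|u_0)$ and the descriptions $v^n(w_0,k)$ from $p(v|u_0)$, independently and symbol by symbol.

(\textit{Encoding}) In block $b$, set $k^-=k_{b-1}$, where $k_0=1$. The encoder draws $(l_0,l_1,l_2)$ with probability proportional to
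\[
\prod_{j=1}^n\frac{p(u_{0,j},u_{1,j},u_{2,j}|\bar s_j)}{p(u_{0,j})\,p(u_{1,j}|u_{0,j})\,p(u_{2,j}|u_{0,j})},
\]
evaluated at the corresponding codewords. It sends $x_j=\gamma(u_{0,j},u_{1,j},u_{2,j},s_j)$. After the block, it draws $k_b=k$ with probability proportional to
\[
\prod_{j=1}^n\frac{p(v_j(w_0,k)|u_{0,j},u_{1,j},u_{2,j},s_j)}{p(v_j(w_0,k)|u_{0,j})}.
\]
If all weights in a draw are zero, the draw is uniform. Both draws use only information that the transmitter has at that time.

Finally, $k_B$ is sent to each receiver in turn by a single-user code. Since $C_1,C_2>0$, this takes $O(n)$ channel uses, independently of $B$. The rate loss vanishes as $B\to\infty$.

(\textit{Decoding}) Receiver~$i$ works backwards from block $B$. Knowing $k_b$, it looks for the unique $(w_0,w_i)$ for which
\[
\big(u_0^n(w_0),\,u_i^n(w_0,w_i),\,v^n(w_0,k_b),\,\tilde y_i^n\big)
\]
is jointly $\epsilon$-typical in the sense of~\cite{EK}. This gives its messages for block $b$ and the index $k_{b-1}$.

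Let $\rho_i$ be the rate of the part of the common message that receiver~$i$ does not know. Here $\rho_1=\rho_2=R_0$. Appendix~A shows that the error probability vanishes if, for $i=1,2$,
\begin{gather}
R_0'>I(U_0;S),\quad R_0'+R_i'>I(U_0,U_i;S),\quad R_0'+R_1'+R_2'>N,\quad R_v>K,\label{eq:cover}\\
R_{i2}+R_i'<I(U_i;\tY_i|U_0)+G_i\quad\text{or}\quad R_{i2}+R_i'=0,\label{eq:sat}\\
\rho_i+R_{11}+R_{21}+R_v+R_0'+R_{i2}+R_i'<I(U_0,U_i;\tY_i)+K-L_i.\label{eq:cloud}
\end{gather}
It also shows that these conditions yield, up to closure, all rates with
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho_i+R_i\le J_i-L_i\quad(i=1,2),\qquad \rho_1+\rho_2+R_1+R_2\le J_5-L_1-L_2,\\
\rho_1+R_1+R_2\le J_3+G_2-L_1,\qquad \rho_2+R_1+R_2\le J_4+G_1-L_2.
\end{gathered}
\end{equation}
Substituting $\rho_i=R_0$ proves the theorem.
\end{IEEEproof}

\section{Broadcast Channel with RMSI}
\subsection{Including the RMSI}
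We use the pre-coding of~\cite{AOJ}: the triple $\Mc$ takes the place of $m_0$ in the cloud index. Each receiver searches only among the indices that agree with its side information. The scheme is otherwise unchanged, and now $\rho_1=R_0+R_3$ and $\rho_2=R_0+R_4$.

\subsection{A Unified Inner Bound}
\begin{theorem}\label{thm:main}
For every choice of $\bar S$, the capacity region contains the closure $\mathcal R$ of the set of nonnegative tuples that satisfy
\begin{align}
R_0+R_1+R_3&\le J_1-L_1,\label{eq:m1}\\
R_0+R_2+R_4&\le J_2-L_2,\label{eq:m2}\\
R_0+R_1+R_2+R_3&\le J_3+G_2-L_1,\label{eq:m3}\\
R_0+R_1+R_2+R_4&\le J_4+G_1-L_2,\label{eq:m4}\\
2R_0+R_1+R_2+R_3+R_4&\le J_5-L_1-L_2\label{eq:m5}
\end{align}
for some admissible variables.
\end{theorem}
\begin{IEEEproof}
Appendix~A treats arbitrary $\rho_1,\rho_2$. Substitute $\rho_1=R_0+R_3$ and $\rho_2=R_0+R_4$ in~\eqref{eq:rho}.
\end{IEEEproof}

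\begin{remark}
Let $\mathcal R_0\subseteq\mathcal R$ be the region obtained with constant $V$. This is the closure of the inner bound of~\cite[Theorem~2]{AOJ}. In the causal category it is achieved by codes with state memory~1. In the non-causal category $U_0$ may already depend on the state, and we claim no enlargement.
\end{remark}

\subsection{The Size of the Improvement}\label{sec:size}
We define two channels $\mathsf W_1$ and $\mathsf W_2$. They combine Dueck's example~\cite{Dueck} with a fading coefficient, unknown to the transmitter, that prevents it from cancelling the interference. Such links are known as fading-dirt channels; see~\cite{RS} and, over finite fields,~\cite{YJ}.

Fix a prime power $q$ and $\alpha\in(0,1/2]$. The input is $(X^{(1)},X^{(2)})\in\mathbb F_q^2$. The state includes a mode $Q$, which is also part of both outputs.
\begin{itemize}
\item With probability $\alpha$ the mode is \emph{clean}, and both receivers observe $X^{(1)}$.
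\item With probability $\alpha$ the mode is \emph{dirty}, and the state also includes a uniform $A\in\mathbb F_q$. The channel draws an independent uniform $F\in\mathbb F_q$. Receiver~1 observes $(F,X^{(1)}+FA)$. Receiver~2 observes $A$ in $\mathsf W_1$, and $(F,X^{(2)}+FA)$ in $\mathsf W_2$.
\item Otherwise the mode is \emph{idle}, and nothing further is observed.
\end{itemize}
Thus $\mathsf W_\nu$ has $\nu$ fading links.

\begin{theorem}\label{thm:two}
The following statements hold in the causal category.
\begin{enumerate}
\item[(a)] For every channel, the capacity region is contained in $2\mathcal R_0$.
\item[(b)] Let $R=\alpha\log q$. The region $\mathcal R$ contains $(0,R,0,0,R)$ for $\mathsf W_1$, and $(0,R,R,0,0)$ for $\mathsf W_2$.
\item[(c)] On $\mathsf W_\nu$, every tuple achievable with state memory $\tau$ satisfies
\begin{equation}\label{eq:mem}
R_0+R_1+R_2+R_4\le\big(1+(\tau-1)\alpha\big)\alpha\log q+\nu\alpha(1-1/q).
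\end{equation}
\end{enumerate}
For fixed $\tau$, the ratio of the sum rate in (b) to the bound in (c) tends to $2$ as $\alpha\to0$ and $q\to\infty$. In particular, the constant in (a) is best possible.
\end{theorem}
We prove (a) and (b) here, and (c) in Appendix~C.
\begin{IEEEproof}
(a) The single-user converse gives $R_0+R_1+R_3\le C_1$ and $R_0+R_2+R_4\le C_2$. Consider the following \emph{time-division choice}. The variable $V$ is constant and $U_0$ is uniform on $\{1,2\}$. Given $U_0=i$, the input follows a capacity-achieving random strategy $U_i$ for receiver~$i$, and the other satellite variable is constant. Then $J_i\ge C_i/2$ for $i=1,2$, and $J_3,J_4,J_5\ge(C_1+C_2)/2$. So half of any achievable tuple lies in $\mathcal R_0$.

(b) Let $U_0,U_1,U_2$ be independent and uniform on $\mathbb F_q$, and let $V=S$. Send $X^{(1)}=U_0$ in the clean mode and $(U_1,U_2)$ in the dirty mode. If receiver~$i$ has a fading link with output $D=(F,U_i+FA)$, then
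\begin{align*}
J_i-L_i&=R+\alpha[I(U_i;D)-H(A|U_i,D)]=R+\alpha[I(U_i,A;D)-H(A)]=R,\\
I(U_i;\tY_i|U_0)+G_i&=I(U_i;S,\tY_i|U_0)=R.
\end{align*}
For receiver~2 of $\mathsf W_1$, these two quantities are $R$ and $0$. Also, $J_3=J_1+I(U_2;\tY_2|U_0)$, $J_4=J_2+I(U_1;\tY_1|U_0)$ and $J_5=J_1+J_2$. The right-hand sides of \eqref{eq:m1}--\eqref{eq:m5} are therefore $(R,R,R,2R,2R)$ for $\mathsf W_1$, and $(R,R,2R,2R,2R)$ for $\mathsf W_2$.
\end{IEEEproof}

\section{New Capacity Results}
In this section all auxiliary variables are admissible for the causal category, and $U_2$ is constant. Define
\begin{align}
\Phi_1&=I(U_0,U_1;\tY_1)-L_1=I(U_0,U_1,V;\tY_1)-I(V;S|U_0,U_1),\label{eq:phi1}\\
\Phi_2&=I(U_0;\tY_2)+I(U_1;\tY_1|U_0)+G_1-L_2\nonumber\\
&=I(U_0,V;\tY_2)+I(U_1;\tY_1|U_0,V)-I(V;S|U_0,U_1).\label{eq:phi2}
\end{align}
The second forms follow from the chain rule and the Markov chain used in~\eqref{eq:K}. Inequalities \eqref{eq:m1} and \eqref{eq:m5} are now redundant, and the inner bound becomes
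\begin{equation}\label{eq:sup}
R_0+R_1+R_2+R_3\le\Phi_1,\quad R_0+R_1+R_2+R_4\le\Phi_2,\quad R_0+R_2+R_4\le I(U_0;\tY_2)-L_2.
\end{equation}

\subsection{When Receiver 1 Requests or Knows Every Message}
This is the case $R_2=0$. It includes degraded message sets and one-sided full RMSI.

\begin{theorem}\label{thm:outer}
For every channel in the causal category, each achievable tuple with $R_2=0$ lies in the closure of the set of tuples that satisfy
\begin{equation}\label{eq:outer}
R_0+R_1+R_3\le\Phi_1,\qquad R_0+R_4\le I(U_0;\tY_2),\qquad R_1\le I(U_1;\tY_1|U_0)+G_1-L_2
\end{equation}
for some admissible $(U_0,U_1,V)$.
\end{theorem}

The proof is in Appendix~B. The last two inequalities in~\eqref{eq:outer} add up to $R_0+R_1+R_4\le\Phi_2$. So, for $R_2=0$, deleting $-L_2$ from the last inequality of~\eqref{eq:sup} turns the inner bound into an outer bound. We do not close this gap in general. It disappears in the next two theorems.

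\begin{theorem}\label{thm:link}
Take any channel in the causal category, and add in parallel a noiseless link that delivers the same $C_0$ bits per use to both receivers. Consider the pairs $(R_1-C_0,R_4)$, over all integers $C_0\ge1$ and all achievable tuples $(0,R_1,0,0,R_4)$. The closure of this set equals the closure of the set of pairs $(r,R_4)\in\mathbb R\times[0,\infty)$ with
\[
r\le\Phi_1,\qquad r+R_4\le\Phi_2
\]
for some $(U_0,U_1,V)$ admissible for the original channel.
\end{theorem}
The converse is in Appendix~B.
\begin{IEEEproof}
(\textit{Achievability}) Let the link input be uniform and independent of everything else, and append it to $U_0$. This adds $C_0$ to each right-hand side of~\eqref{eq:sup}. For fixed $(r,R_4)$ and large $C_0$, the rate $R_1=C_0+r$ is nonnegative and the last inequality of~\eqref{eq:sup} holds.
\end{IEEEproof}

\begin{definition}
The channel is \emph{degraded up to} $Z=\zeta(X,S)$ if $Z$ can also be computed from $\tY_2$ and, for some kernel $p'$,
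\[
p(\tilde y_2|x,s)=\sum_{\tilde y_1}p(\tilde y_1|x,s)\,p'\big(\tilde y_2|\tilde y_1,\zeta(x,s)\big).
\]
\end{definition}

Constant $Z$ gives the degraded channels. If $Y_2$ is a function of $(X,S)$, then $Z=\tY_2$ works for any channel to receiver~1.

\begin{theorem}\label{thm:semi}
Suppose that the CSIT is causal, receiver~1 observes the state, and the channel is degraded up to $Z$. For $R_2=0$, the capacity region is the closure of the set of nonnegative tuples with
\begin{align*}
R_0+R_4&\le I(U_0;\tY_2),\\
R_1&\le I(X;Y_1,Z|U_0,S),\\
R_0+R_1+R_3&\le I(X;Y_1|S)
\end{align*}
for some $p(s)p(u_0)p(x|u_0,s)$.
\end{theorem}
The converse is in Appendix~B.
\begin{IEEEproof}
(\textit{Achievability}) Write $X=\gamma(U_0,U_1,S)$, where $U_1$ is a random table of inputs independent of $(U_0,S)$. Take $V=Z$. Then $L_1=0$ because $\tY_1$ contains $S$, and $L_2=0$ because $\tY_2$ determines $Z$. Hence $\Phi_1=I(X;Y_1|S)$ and
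\[
\Phi_2=I(U_0;\tY_2)+I(U_1;Y_1,S,Z|U_0)=I(U_0;\tY_2)+I(X;Y_1,Z|U_0,S).
\]
The stated inequalities imply~\eqref{eq:sup}.
\end{IEEEproof}

The next example shows that $\mathcal R_0$ does not suffice for this theorem.

\begin{example}\label{ex:bin}
Fix $\lambda\in\{1,2\}$ and $0<\alpha<1/(2\lambda)$. The input is binary. The states are $\mathsf c,\mathsf g,0,1$, with $p(\mathsf c)=\lambda\alpha$, $p(\mathsf g)=\alpha$ and $p(0)=p(1)$. Receiver~1 observes the state, and it observes $X$ only in state $\mathsf c$. Receiver~2 is told whether $S=\mathsf c$. In state $\mathsf c$ it observes $X$ with probability $1/\lambda$, and an erasure otherwise. In state $\mathsf g$ it observes $X$, and in states $0$ and $1$ it observes the bit $S$.

Let $Z$ be the bit observed by receiver~2 when $S\ne\mathsf c$, and a third symbol when $S=\mathsf c$. The channel is degraded up to $Z$. Let $U_0$ be a fair bit. Send $U_0$ in state $\mathsf c$ and an independent fair bit otherwise. The three bounds in Theorem~\ref{thm:semi} are then $\alpha$, $\alpha$ and $\lambda\alpha$. So the capacity region contains $(R_1,R_4)=(\alpha,\alpha)$ for $\lambda=1$, and $(R_0,R_1)=(\alpha,\alpha)$ for $\lambda=2$, with the other rates zero.

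Now consider $\mathcal R_0$, with $U_2$ unrestricted. Put $X_{\mathsf c}=\gamma(U_0,U_1,U_2,\mathsf c)$ and $t=I(U_0,U_2;X_{\mathsf c})$. Given $S\ne\mathsf c$, receiver~2 sees $\gamma(U_0,U_1,U_2,\mathsf g)$ through a binary symmetric channel whose crossover probability $e$ satisfies $1-2e=\alpha/(1-\lambda\alpha)$. That channel has capacity at most $(1-2e)^2$. Hence
\[
J_2\le\alpha t+\frac{\alpha^2}{1-\lambda\alpha},\qquad J_4\le J_2+I(U_1;\tY_1|U_0,U_2)\le J_2+\lambda\alpha(1-t).
\]
Every tuple in $\mathcal R_0$ therefore satisfies
\[
\lambda(R_0+R_4)+R_1\le\lambda\alpha+\frac{\lambda\alpha^2}{1-\lambda\alpha}<(\lambda+1)\alpha.
\]
For $\lambda=1$ the channel is deterministic, and its sum capacity $2\alpha$ is at least $2(1-\alpha)$ times the largest $R_1+R_4$ in $\mathcal R_0$. For $\lambda=2$, superposition of Shannon strategies is suboptimal for degraded message sets, even without RMSI.
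\end{example}

\subsection{With All Five Messages}
Let $A$ and $A'$ be independent and uniform on $\mathbb F_q$, and let $P=\{A,A'\}$ be their unordered pair. Note that $H(A|P)=1-1/q$.

\begin{theorem}\label{thm:field}
In both the causal and the non-causal category, the capacity region of $\mathsf W_1$ is the closure of the set of nonnegative tuples with
\begin{align*}
R_0+R_2+R_4&\le\alpha\log q,\\
R_0+R_1+R_2+R_3&\le\alpha\big[\log q+H(A|\hat A,P)\big],\\
R_0+R_1+R_2+R_4&\le\alpha\big[2\log q-I(A;P|\hat A)\big]
\end{align*}
for some $p(\hat a|a)$, where $(A,\hat A)$ is independent of $A'$.
\end{theorem}
The converse is in Appendix~C.
\begin{IEEEproof}
(\textit{Achievability}) Let $U_0,U_1$ be independent and uniform on $\mathbb F_q$. Send $X^{(1)}=U_0$ in the clean mode and $X^{(1)}=U_1+A^2$ in the dirty mode. Let $V=\hat A$ in the dirty mode, and let $V$ be a fixed letter of the same alphabet otherwise. Receiver~2 knows the state, so $L_2=0$. Also, $I(U_0;\tY_2)=\alpha\log q$.

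In the dirty mode, put $A'=-F-A$. This variable is uniform and independent of $(U_1,A,\hat A)$. Receiver~1 observes
\[
D=\big(-(A+A'),\;U_1-AA'\big).
\]
An unordered pair of field elements is determined by its sum and product, so $(U_1,D)$ and $(U_1,P)$ determine each other. Moreover, $D$ is uniform on $\mathbb F_q^2$ and independent of $(A,\hat A)$. It follows that
\[
I(U_1;D)=2\log q-H(P)=H(A|P),\qquad L_1=\alpha I(\hat A;A|P),\qquad G_1=\alpha I(\hat A;P).
\]
Thus $\Phi_1=\alpha[\log q+H(A|\hat A,P)]$ and
\[
\Phi_2=\alpha[\log q+H(A|P)+I(\hat A;P)]=\alpha[2\log q-I(A;P|\hat A)].
\]
Now apply~\eqref{eq:sup}.
\end{IEEEproof}

\begin{corollary}\label{cor:conj}
Conjecture~1 of~\cite{AOJ} is false. For every $q$ and $\alpha$, the causal scheme of~\cite[Theorem~1]{AOJ} achieves the capacity region of $\mathsf W_1$ without RMSI. With RMSI, any pre-coding of the messages followed by that scheme gives $R_1+R_4\le\alpha(\log q+1-1/q)$, whereas the maximum over the capacity region is $2\alpha\log q$.
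\end{corollary}
\begin{IEEEproof}
For $R_3=R_4=0$, Theorem~\ref{thm:field} implies $R_0+R_2\le\alpha\log q$ and $R_0+R_1+R_2\le\alpha(\log q+1-1/q)$. Constant $\hat A$, and hence constant $V$, attains this whole region. With RMSI, the choice $\hat A=A$ attains $R_1=R_4=\alpha\log q$, and the theorem allows no larger sum. Pre-coding the messages leaves the state memory equal to~1, so~\eqref{eq:mem} applies with $\tau=\nu=1$. Finally, $1-1/q<\log q$.
\end{IEEEproof}

\section{Conclusion}
Adding one state-dependent description to the unified inner bound of~\cite{AOJ} enlarges it in the causal category, by a factor that can approach the maximum possible value of two. The enlarged bound gives the capacity region in cases where the earlier bound does not. One of these cases shows that a scheme can be optimal without RMSI and lose nearly half of the sum capacity after pre-coding. For general channels with causal CSIT and $R_2=0$, the term $L_2$ in the last inequality of~\eqref{eq:sup} still separates our inner and outer bounds.

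\section*{Appendix A}
We complete the proofs of Theorems~\ref{thm:no} and~\ref{thm:main}. The encoders are likelihood encoders~\cite{SCP}. We analyze them with the following version of the soft-covering lemma.

Let $(\Theta,T_0,T_1,T_2)$ have law $p$. Let $\tilde p(t|\theta)=\tilde p(t_0|\theta)\tilde p(t_1|t_0,\theta)\tilde p(t_2|t_0,\theta)$ be positive whenever $p(\theta,t)$ is. Given an i.i.d.\ sequence $\Theta^n$, draw a superposition codebook $T_0^n(l_0)$, $T_i^n(l_0,l_i)$ from $\tilde p$, where $l_i$ has rate $r_i$. For $\mathcal J\subseteq\{0,1,2\}$ with $0\in\mathcal J$, and $l=(l_0,l_1,l_2)$, put
\[
\Lambda_{\mathcal J}(l)=\prod_{j=1}^n\frac{p(T_{\mathcal J,j}(l)|\Theta_j)}{\tilde p(T_{\mathcal J,j}(l)|\Theta_j)},\qquad d_{\mathcal J}=\E_p\log\frac{p(T_{\mathcal J}|\Theta)}{\tilde p(T_{\mathcal J}|\Theta)},\qquad\Lambda=\Lambda_{\{0,1,2\}}.
\]
In the \emph{actual law}, $l$ is drawn with probability proportional to $\Lambda(l)$, or uniformly if all weights vanish. In the \emph{ideal law}, $l$ is uniform and independent of $\Theta^n$. Its three codewords are drawn jointly from $p(t|\theta)$, and all other codewords are drawn from $\tilde p$ given $\Theta^n$ and their parents.

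\begin{lemma}\label{lem:soft}
If $\sum_{i\in\mathcal J}r_i>d_{\mathcal J}$ for all four sets $\mathcal J$, then the total variation distance between the two laws of $(\Theta^n,\text{codebook},l)$ tends to zero.
\end{lemma}
\begin{IEEEproof}
Expectations below refer to the codebook drawn from $\tilde p$. Let $\bar\Lambda$ be the average of $\Lambda(l)$ over $l$. With respect to that codebook law and an independent uniform $l$, the ideal law has density $\Lambda(l)$. The actual law has density $\Lambda(l)/\bar\Lambda$, or $1$ if $\bar\Lambda=0$. Their $L^1$ distance is therefore $\E|\bar\Lambda-1|$.

Let $\Lambda'(l)=\Lambda(l)$ if $\Lambda_{\mathcal J}(l)\le2^{n(d_{\mathcal J}+\epsilon)}$ for all $\mathcal J$, and $\Lambda'(l)=0$ otherwise. Let $\bar\Lambda'$ be its average. We have $\E[\Lambda(l)|\Theta^n]=1$, and the law of large numbers under $p$ gives $\E[\Lambda(l)-\Lambda'(l)]\to0$.

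Weights with different $l_0$ are independent given $\Theta^n$. If $l$ and $l'$ share exactly the codewords in $\mathcal J$, then averaging over the other codewords of $l'$ gives
\[
\E[\Lambda'(l)\Lambda'(l')|\Theta^n]\le\E[\Lambda'(l)\Lambda(l')|\Theta^n]=\E[\Lambda'(l)\Lambda_{\mathcal J}(l)|\Theta^n]\le2^{n(d_{\mathcal J}+\epsilon)}.
\]
Such pairs form a fraction at most $2^{-n\sum_{i\in\mathcal J}r_i}$ of all pairs. For small $\epsilon$, it follows that $\mathrm{Var}(\bar\Lambda'|\Theta^n)\to0$ uniformly. Hence
\[
\E|\bar\Lambda-1|\le2\,\E[\Lambda(l)-\Lambda'(l)]+\big(\E\,\mathrm{Var}(\bar\Lambda'|\Theta^n)\big)^{1/2}\to0.
\]
This proves the lemma.
\end{IEEEproof}

\textit{Error analysis.} Fix $B$. By the union bound, it suffices to treat one block and one receiver that is given the correct $k_b$. Condition on the messages and on $k^-$. These are independent of the codebook and the states of this block.

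Apply Lemma~\ref{lem:soft} to the codewords that carry these values, with $\Theta=S$, $T_i=U_i$ and $\tilde p=p(u_0)p(u_1|u_0)p(u_2|u_0)$. Since $p(u_0,u_1,u_2|s)=p(u_0,u_1,u_2|\bar s)$, the weights are those of the encoder. The numbers $d_{\mathcal J}$ are $I(U_0;S)$, $I(U_0,U_1;S)$, $I(U_0,U_2;S)$ and $N$. By~\eqref{eq:cover}, we may pass to the ideal law, under which the states and the selected codewords are jointly i.i.d.

Apply the lemma again to the descriptions under the selected $w_0$. Take $\Theta=(U_0,U_1,U_2,S)$, $T_0=V$, constant $T_1,T_2$, and $\tilde p(v|\theta)=p(v|u_0)$. Every $d_{\mathcal J}$ equals $K<R_v$. These descriptions and $k_b$ depend on the earlier variables only through $\Theta^n$. The remaining codewords and the outputs are generated by the same kernels under both laws, so including them does not increase the distance.

Under the resulting law, the transmitted tuple is i.i.d.\ with the admissible distribution, and so is typical with probability tending to one. A competing tuple is i.i.d.\ with some other law $p^*$. It is typical with probability at most $2^{-n(D(p\|p^*)-\delta(\epsilon))}$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. There are two cases.
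\begin{itemize}
\item If $w_0$ is correct and $w_i$ is wrong, then $p^*=p(u_0,v,\tilde y_i)p(u_i|u_0)$. The divergence is $I(U_i;V,\tY_i|U_0)=I(U_i;\tY_i|U_0)+G_i$.
\item If $w_0$ is wrong, then $p^*=p(u_0,u_i)p(v|u_0)p(\tilde y_i)$. The divergence is $I(U_0,U_i;\tY_i)+I(V;U_i,\tY_i|U_0)$, which equals $I(U_0,U_i;\tY_i)+K-L_i$ by~\eqref{eq:K}.
\end{itemize}
The left-hand sides of \eqref{eq:sat} and \eqref{eq:cloud} are the exponents of the numbers of competitors. The first case is empty when $R_{i2}+R_i'=0$. So the error probability vanishes for small $\epsilon$. Fixing the codebooks and the encoder's random seed gives a deterministic code.

\textit{Choice of rates.} Suppose first that~\eqref{eq:rho} holds strictly. Put $\Delta=I(U_1;U_2|U_0,S)$. Then
\[
N=I(U_0;S)+I(U_1;S|U_0)+I(U_2;S|U_0)+\Delta,\qquad J_5=J_1+J_2-\Delta.
\]
By the first line of~\eqref{eq:rho}, we can write $\Delta=\Delta_1+\Delta_2$ with $\Delta_i\ge0$ and
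\begin{equation}\label{eq:split}
\rho_i+R_i+\Delta_i<J_i-L_i.
\end{equation}
For small $\eta>0$, start from
\[
R_v=K+\eta,\quad R_0'=I(U_0;S)+\eta,\quad R_i'=I(U_i;S|U_0)+\Delta_i,\quad R_{i1}=0,\quad R_{i2}=R_i.
\]
These rates satisfy~\eqref{eq:cover}. Let $\sigma_i=R_i+I(U_i;S|U_0)+\Delta_i$ and $\beta_i=I(U_i;\tY_i|U_0)+G_i$. Move a total rate $\min\{\sigma_i,(\sigma_i-\beta_i+\eta)^+\}$ from satellite $i$ to the cloud, by shifting rate from $R_{i2}$ to $R_{i1}$ and from $R_i'$ to $R_0'$. This preserves~\eqref{eq:cover} and ensures~\eqref{eq:sat}. Condition~\eqref{eq:cloud} for $i=1$ now follows from
\[
\rho_1+R_1+\Delta_1+(\sigma_2-\beta_2)^++3\eta<J_1-L_1.
\]
If $\sigma_2\le\beta_2$, this holds for small $\eta$ by~\eqref{eq:split}. Otherwise it reads $\rho_1+R_1+R_2+3\eta<J_3+G_2-L_1$, which holds by~\eqref{eq:rho}. The case $i=2$ is symmetric.

If~\eqref{eq:rho} is not strict, mix the given variables, with weight $1-\xi$, with the time-division choice in the proof of Theorem~\ref{thm:two}(a), with weight $\xi$. Include the mixing variable, which is independent of $S$, in $U_0$. Each term $I(U_0,U_i;\tY_i)$ is at least its weighted average, and all other terms equal their weighted averages. The time-division choice makes all five right-hand sides positive. So the rates multiplied by $1-\xi$ satisfy~\eqref{eq:rho} strictly, and we let $\xi\to0$.

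\section*{Appendix B}
We prove Theorem~\ref{thm:outer} and the converses of Theorems~\ref{thm:link} and~\ref{thm:semi}. We use the Csisz\'ar sum identity~\cite{EK} in its telescoping form. For any sequences $A^n,D^n$ and any variable $\Omega$,
\begin{equation}\label{eq:cs}
H(A^n|\Omega)-H(D^n|\Omega)=\sum_{j=1}^n\big[H(A_j|\Omega,A^{j-1},D_{j+1}^n)-H(D_j|\Omega,A^{j-1},D_{j+1}^n)\big].
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
Here $M=(\Mc,M_1)$. By Fano's inequality, up to terms $o(n)$,
\begin{equation}\label{eq:fano}
n(R_0+R_1+R_3)\le I(M;\tY_1^n),\quad n(R_0+R_4)\le I(\Mc;\tY_2^n),\quad nR_1\le I(M_1;\tY_1^n|\Mc).
\end{equation}
Define
\[
U_{0,j}=(\Mc,\tY_2^{j-1}),\qquad U_{1,j}=(M_1,S^{j-1}),\qquad V_j=\tY_{1,j+1}^n.
\]
By causality, $(U_{0,j},U_{1,j})$ is independent of $S_j$, and together with $S_j$ it determines $X_j$. There is no output feedback, so the outputs at time $j$ are independent of $(U_{0,j},U_{1,j},V_j)$ given $(X_j,S_j)$. Choose $j$ uniformly, include it in $U_0$, and drop the time index. The resulting variables are admissible. The future outputs $V_j$ can depend on $S_j$, which is why they cannot be merged into $U_0$ as in the state-free converse.

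Given $(M,S^{j-1})$, the inputs $X^{j-1}$ are fixed. Hence $\tY_2^{j-1}$ is conditionally independent of $(S_j,\tY_{1,j}^n)$. Apply~\eqref{eq:cs} to $(S^n,\tY_1^n)$ with $\Omega=M$, and use this independence to add $\tY_2^{j-1}$ to the conditioning. This gives
\[
H(S)-\tfrac1nH(\tY_1^n|M)=H(S|U_0,U_1,V)-H(\tY_1|U_0,U_1,V).
\]
Since $I(V;S|U_0,U_1)=I(V;\tY_1|U_0,U_1)+L_1$, we obtain
\begin{equation}\label{eq:h1}
\tfrac1nH(\tY_1^n|M)=H(\tY_1|U_0,U_1)+L_1.
\end{equation}
The chain rule gives $\frac1nH(\tY_2^n|\Mc)=H(\tY_2|U_0)$. Applying~\eqref{eq:cs} to $(\tY_2^n,\tY_1^n)$ with $\Omega=\Mc$ then gives
\begin{align}
\tfrac1nH(\tY_1^n|\Mc)&=H(\tY_2|U_0)-H(\tY_2|U_0,V)+H(\tY_1|U_0,V)\nonumber\\
&=H(\tY_1|U_0)+I(V;\tY_2|U_0)-I(V;\tY_1|U_0)\nonumber\\
&=H(\tY_1|U_0)+G_1+L_1-L_2.\label{eq:h2}
\end{align}
The last step is~\eqref{eq:K} with $G_2=0$.

Since $H(\tY_i^n)\le nH(\tY_i)$, the first two mutual informations in~\eqref{eq:fano} are at most $n\Phi_1$ and $nI(U_0;\tY_2)$. By \eqref{eq:h1} and \eqref{eq:h2}, the third equals $n[I(U_1;\tY_1|U_0)+G_1-L_2]$. Let $n\to\infty$.
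\end{IEEEproof}

\begin{IEEEproof}[Converse of Theorem~\ref{thm:link}]
Let $X_0$ be the link input. Apply Theorem~\ref{thm:outer} to the channel with outputs $(X_0,\tY_i)$, and denote its quantities \eqref{eq:phi1} and \eqref{eq:phi2} by $\Phi_1^+$ and $\Phi_2^+$. Up to closure, $R_1\le\Phi_1^+$ and $R_1+R_4\le\Phi_2^+$.

Since $X_0$ is a function of $(U_0,U_1,S)$, the variable $V'=(V,X_0)$ is admissible for the original channel. For the same reason, $H(X_0|U_0,U_1,V)=I(X_0;S|U_0,U_1,V)$, so
\[
I(U_0,U_1,V;X_0)-I(V;S|U_0,U_1)\le C_0-I(V';S|U_0,U_1).
\]
Splitting off $X_0$ by the chain rule now gives
\begin{align*}
\Phi_1^+&\le C_0+I(U_0,U_1,V;\tY_1|X_0)-I(V';S|U_0,U_1),\\
\Phi_2^+&\le C_0+I(U_0,V;\tY_2|X_0)+I(U_1;\tY_1|U_0,V')-I(V';S|U_0,U_1).
\end{align*}
These are at most $C_0+\Phi_1$ and $C_0+\Phi_2$, evaluated at $(U_0,U_1,V')$.
\end{IEEEproof}

\begin{IEEEproof}[Converse of Theorem~\ref{thm:semi}]
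The bounds in~\eqref{eq:outer} depend only on the two marginal channels. We may therefore assume that $\tY_2$ is generated from $(\tY_1,Z)$ by $p'$. Since $V$ is independent of the outputs given $(U_0,U_1,S)$,
\[
I(V;U_1|U_0,\tY_1,\tY_2)\le I(V;U_1,S,\tY_1|U_0,\tY_2)=L_2.
\]
Hence $G_1\le I(V,\tY_2;U_1|U_0,\tY_1)\le I(U_1;\tY_2|U_0,\tY_1)+L_2$. The last bound in~\eqref{eq:outer} is thus at most
\[
I(U_1;\tY_1,\tY_2|U_0)\le I(U_1;Y_1,S,Z|U_0)=I(X;Y_1,Z|U_0,S).
\]
Also $\Phi_1\le I(U_0,U_1;Y_1,S)=I(X;Y_1|S)$. The remaining bound is unchanged.
\end{IEEEproof}

\section*{Appendix C}
We prove Theorem~\ref{thm:two}(c) and the converse of Theorem~\ref{thm:field}. Both rest on the following bound for the fading link.

\begin{lemma}\label{lem:lines}
Let $A^m,X^m\in\mathbb F_q^m$ and $\Omega$ have any joint law. Let all $F_j$ and $A_j'$ be uniform on $\mathbb F_q$, and independent of each other and of these variables. Put $D_j=(F_j,X_j+F_jA_j)$ and $P_j=\{A_j,A_j'\}$. Then
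\[
m\log q+H(A^m|\Omega)-H(D^m|\Omega)\le\sum_{j=1}^mH(A_j|\Omega,A^{j-1},D_{j+1}^m,P_j)\le m(1-1/q).
\]
In particular, if $A^m$ is uniform and independent of $\Omega$, then $I(\Omega;D^m)\le m(1-1/q)$.
\end{lemma}
\begin{IEEEproof}
The variable $F_j$ is independent of $(\Omega,A^j,X_j,D_{j+1}^m)$. By~\eqref{eq:cs}, the first inequality therefore reduces to showing that
\[
H(A)-H(X+FA|F)\le H(A|P)
\]
for an arbitrary law of $(A,X)$. Fix the law $(p_a)$ of $A$. The entropy $H(X+FA|F)$ is concave in $p(x|a)$, so we may take $X=t(A)$ for some function $t$. The left-hand side is then $H(A|D)$.

For $d=(f,y)$, let $\mathcal A_d=\{a:p_a>0,\ t(a)+fa=y\}$. Two lines with different slopes meet in exactly one point. So any two distinct elements of the support lie together in exactly one $\mathcal A_d$. Using $1+\sum_bz_b\le\prod_b(1+z_b)$ for $z_b\ge0$, we get
\[
H(A|D)=\frac1q\sum_d\sum_{a\in\mathcal A_d}p_a\log\Big(1+\sum_{b\in\mathcal A_d\setminus\{a\}}\frac{p_b}{p_a}\Big)\le\frac1q\sum_{a\ne b}p_a\log\Big(1+\frac{p_b}{p_a}\Big)=H(A|P).
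\]
For the second inequality, $P_j$ leaves at most two values for $A_j$, and with probability $1/q$ it leaves only one. The last claim follows from $H(D^m)\le2m\log q$.
\end{IEEEproof}

The mode sequence $Q^n$ is independent of the messages and known to both receivers. Below, all information quantities are computed for a fixed value of $Q^n$. Let $m$ be the number of dirty slots, and let $A^m$ be their interference values. Then $A^m$ is uniform and independent of $M$. Let $\Pi$ be the sequence of clean outputs. Let $D^m$ and $E^m$ be the dirty outputs of receivers~1 and~2.

We write $a\lesssim b$ if $a\le\E[b]+o(n)$, where the expectation is over $Q^n$. Note that $\E[m]=n\alpha$ and $\E[H(\Pi)]\le n\alpha\log q$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}(c)]
Split $\Pi$ into $(\Pi_1,\Pi_2)$, where $\Pi_2$ consists of the clean slots with a dirty slot among the preceding $\tau-1$. The expected number of these slots is at most $n(\tau-1)\alpha^2$. For fixed $Q^n$, the remaining part $\Pi_1$ is a function of $M$. By Fano's inequality and the chain rule,
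\begin{align*}
n(R_0+R_2+R_4)&\lesssim I(\Mc,M_2;\Pi,E^m)\le I(\Mc,M_2;\Pi_1)+I(M;E^m)+H(\Pi_2),\\
nR_1&\lesssim I(M_1;\Pi,D^m|\Mc,M_2)\le I(M_1;\Pi_1|\Mc,M_2)+I(M;D^m)+H(\Pi_2).
\end{align*}
Lemma~\ref{lem:lines} bounds the mutual information of each fading link by $m(1-1/q)$. In $\mathsf W_1$ we have $I(M;E^m)=I(M;A^m)=0$. The two right-hand sides therefore add up to at most
\[
H(\Pi_1)+2H(\Pi_2)+\nu m(1-1/q).
\]
Each clean slot contributes at most $\log q$ to an entropy. Averaging over $Q^n$ gives~\eqref{eq:mem}.
\end{IEEEproof}

\begin{IEEEproof}[Converse of Theorem~\ref{thm:field}]
We allow a non-causal encoder. Fano's inequality gives
\begin{align}
n(R_0+R_2+R_4)&\lesssim H(\Pi)-H(\Pi|\Mc,M_2,A^m),\label{eq:f1}\\
nR_1&\lesssim I(M_1;\Pi,D^m|\Mc),\label{eq:f2}\\
n(R_0+R_1+R_3)&\lesssim I(\Mc,M_1;\Pi,D^m),\label{eq:f3}\\
nR_2&\lesssim H(\Pi|\Mc,M_1,A^m).\label{eq:f4}
\end{align}
The first inequality of the theorem follows from~\eqref{eq:f1}.

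Put $\Omega=(\Mc,\Pi)$ and $\hat A_j=(\Omega,A^{j-1},D_{j+1}^m)$. Apply Lemma~\ref{lem:lines} with conditioning variable $(\Omega,M_1)$, and then drop $M_1$ from the conditioning on the right. This gives
\begin{equation}\label{eq:gam}
\Gamma:=m\log q+H(A^m|\Omega,M_1)-H(D^m|\Omega,M_1)\le\sum_{j=1}^mH(A_j|\hat A_j,P_j).
\end{equation}
Adding \eqref{eq:f3} and \eqref{eq:f4}, we obtain
\begin{align}
n(R_0+R_1+R_2+R_3)&\lesssim H(\Pi)+I(\Mc,M_1;D^m|\Pi)-I(\Pi;A^m|\Mc,M_1)\nonumber\\
&\le H(\Pi)+I(\Omega,M_1;D^m)-I(\Omega,M_1;A^m)\le H(\Pi)+\Gamma.\label{eq:c2}
\end{align}
The last step uses $H(D^m)\le2m\log q$ and $H(A^m)=m\log q$.

Since $M_1$ is independent of $(\Mc,M_2,A^m)$,
\[
H(\Pi|\Mc,M_2,A^m)\ge I(M_1;\Pi|\Mc,M_2,A^m)\ge I(M_1;\Pi,A^m|\Mc).
\]
Adding \eqref{eq:f1} and \eqref{eq:f2} therefore gives
\begin{align}
n(R_0+R_1+R_2+R_4)&\lesssim H(\Pi)+I(M_1;D^m|\Omega)-I(M_1;A^m|\Omega)\nonumber\\
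&=H(\Pi)+H(D^m|\Omega)-H(A^m|\Omega)-m\log q+\Gamma\nonumber\\
&\le H(\Pi)+\sum_{j=1}^m\big[\log q-I(A_j;P_j|\hat A_j)\big].\label{eq:c3}
\end{align}
The last step uses \eqref{eq:cs}, the bound $H(D_j|\hat A_j)\le2\log q$, and \eqref{eq:gam}.

Finally, select a mode sequence and one of its dirty slots $j$. Give each such pair the probability of its mode sequence divided by $n\alpha$; these weights sum to one. Set $A=A_j$, and let $\hat A$ consist of the selected pair and $\hat A_j$. Then $A$ is uniform. Averaging \eqref{eq:gam}, \eqref{eq:c2} and \eqref{eq:c3} over $Q^n$ gives the other two inequalities with this same $\hat A$, up to terms that vanish as $n\to\infty$.
\end{IEEEproof}

\end{document}
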